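\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[hidelinks]{hyperref}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\bf The Deterministic Query Complexity of\\ Almost Envy-Freeness for Two Small Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how many value queries are needed to divide $m$ indivisible goods fairly between two fixed groups of agents with monotonic valuations. With at most five agents in total, a balanced allocation that is envy-free up to one good (EF1) is known to exist. We show that the deterministic query complexity of finding one is $m^{1-o(1)}$ for three agents, $m^{2-o(1)}$ for four, and $m^{3-o(1)}$ for five. More generally, for envy-freeness up to $c$ goods and $n$ agents, where $n$ and $c$ are fixed and $3\le n\le 2c+3$, the exponent of $m$ is exactly $n-2$ if the allocation must be balanced and $n-3$ otherwise. The lower bounds hold even for submodular valuations. Our upper bound argument also gives a polynomial-time algorithm for balanced EF1 with five agents, answering a question of Alipour and Jafari. Finally, for monotonic valuations, we show that randomized algorithms need $m^{1/4-o(1)}$ queries whenever the deterministic exponent is positive.
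\end{abstract}

\section{Introduction}

A fair way of sharing a resource is of little use unless it can be found, and finding it requires asking the participants about their preferences. When indivisible goods are divided among \emph{individuals}, few questions are needed to achieve \emph{envy-freeness up to one good (EF1)}. For a fixed number of agents with monotonic valuations over $m$ goods, the algorithm of \citet{LMMS04} asks for the values of $O(m)$ bundles. A logarithmic number of queries is enough for two such agents \citep{OPS21}, and also for any fixed number of agents with additive valuations \citep{LLTZ26}.

The recipients may instead be \emph{groups}, such as families, whose members share a bundle but disagree about its worth. \citet{KSV20} studied EF1 for two groups and related it to the chromatic number of generalized Kneser graphs. They showed that a conjecture of \citet{JA17} would guarantee an EF1 allocation for up to five agents with monotonic valuations, and that the guarantee fails for six. The allocation can moreover be \emph{balanced}, meaning that the bundle sizes differ by at most one. \citet{AJ26} recently proved the conjecture.

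Neither argument comes with an efficient procedure. \citet{KSV20} raised the search for one as an open direction after their Theorem~4.4, and \citet{AJ26} asked whether the five-agent problem can be solved in polynomial time. In this work, we determine how far the existence guarantee can be made algorithmic. Polynomially many queries suffice. However, for deterministic algorithms, each agent beyond the second costs a factor of essentially $m$, and this cost remains if EF1 is weakened to envy-freeness up to $c$ goods (EF$c$) for any constant $c$.

\subsection{Our Results}

Throughout, the total number of agents $n$ and the parameter $c$ are constants with $n\le 2c+3$. For EF1, this is the range $n\le 5$. The bounds do not depend on how the agents are split into two non-empty groups.

In Section~\ref{sec:lower}, we prove our main result. For every $\varepsilon>0$, a deterministic algorithm needs $\Omega(m^{n-2-\varepsilon})$ value queries to find a balanced EF$c$ allocation when $n\ge3$, and $\Omega(m^{n-3-\varepsilon})$ queries to find any EF$c$ allocation when $n\ge4$. This holds for submodular valuations whose marginal values all lie between $1/2$ and $3/2$. In particular, two couples already need an almost linear number of queries for EF1, and five agents need an almost cubic number for balanced EF1. By comparison, additive valuations can be learned entirely with $O(m)$ queries.

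Next, in Section~\ref{sec:upper}, we show that these exponents are optimal. In the same two cases, $O(m^{n-2})$ and $O(m^{n-3}\log m)$ queries suffice, respectively. Three agents need only $O(\log^2m)$ queries if balance is not required. These bounds count queries and not running time, but the proof also yields a simple polynomial-time algorithm, as well as a short proof of the five-agent existence theorem.

Finally, in Section~\ref{sec:random}, we show that randomization does not restore the logarithmic bounds of individual fair division. With monotonic valuations, $\Omega(m^{1/4}/\log^2m)$ queries are needed for $n\ge3$ with balance and for $n\ge4$ without it. We do not have a matching upper bound for randomized algorithms.

\subsection{Further Related Work}

Before the five-agent theorem, \citet{BLLST23} proved that EF1 allocations exist for two groups of two agents with monotonic valuations, and \citet{GY26} gave an efficient algorithm for four agents with additive valuations. \citet{AJ26} showed that finding a balanced EF$c$ allocation from valuation circuits is polynomial-time equivalent to finding a monochromatic edge in a generalized Kneser graph, and left the complexity of both problems open. For the stronger notion EFX, \citet{PR20} proved an exponential query lower bound with two individual agents. We are not aware of an earlier lower bound polynomial in $m$ for finding an EF1 allocation with a fixed number of agents.

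The closest lower bounds are those of \citet{DFH22} for consensus halving of a divisible resource. They showed that polylogarithmically many queries in the inverse precision suffice for two monotonic agents, whereas three need polynomially many. Their problem allows only $n$ cuts, so its solutions lie in a space of fixed dimension, as in the fixed-point bounds of \citet{HPV89} and \citet{CD08}. In our problem any of exponentially many allocations may be returned, and the lower bound has to exclude shortcuts through all $m$ dimensions.

Our proofs borrow several ideas. The deterministic lower bound uses the exponential shifts of \citet{MPX13} and a rebuilding schedule in the style of \citet{BS80}. Recording changes of label in concentric layers is inspired by the online coloring algorithm of \citet{AELMSS23}. The upper bound follows \citet{SS03}, \citet{HMMS25}, and \citet{DF25} in applying the Borsuk--Ulam theorem to divisions with few cuts. It uses bisection as in \citet{CD08}, and saves one dimension through monotonicity as in \citet{DFH22}. For $c=1$, its final counting step is a version of the count in Lemma~3.3 of \citet{AJ26}.

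\section{Preliminaries}

We write $[t]=\{1,\dots,t\}$ and $t_+=\max\{t,0\}$. The set of goods is $G=[m]$. There are two non-empty groups of agents $A_1$ and $A_2$, with $n$ agents in total. Agent $a$ has a valuation $u_a:2^G\to\R_{\ge0}$ with $u_a(\emptyset)=0$. Valuations are \emph{monotonic}, that is, all \emph{marginal values} $u_a(S\cup\{g\})-u_a(S)$ with $g\notin S$ are non-negative. A valuation is \emph{submodular} if these marginal values do not increase as $S$ grows.

We identify an allocation with the bundle $S$ given to $A_1$. The group $A_2$ receives $\overline S=G\setminus S$. The allocation is \emph{balanced} if $|S|$ and $|\overline S|$ differ by at most one.

\begin{definition}
Let $c$ be a positive integer. A \emph{witness} for agent $a$ at an allocation is a set $B$ of at most $c$ goods from the other group's bundle such that $a$ values her group's bundle at least as much as the other bundle without $B$. The allocation is \emph{EF$c$} if every agent has a witness.
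\end{definition}

A \emph{query} names an agent $a$ and a bundle $S$, and returns $u_a(S)$. Algorithms may choose their queries adaptively, and we count queries in the worst case. The \emph{balanced problem} asks for a balanced EF$c$ allocation, and the \emph{unrestricted problem} asks for any EF$c$ allocation. We call such an allocation a \emph{solution}. To treat the two problems together, we put
\[
k=\begin{cases} n-1 & \text{in the balanced problem},\\ n-2 & \text{in the unrestricted problem}.\end{cases}
\]
Asymptotic notation refers to $m\to\infty$, with constants that may depend on the fixed parameters.

We identify bundles with points of $\{0,1\}^m$. For $x,y\in[0,1]^m$, let $d(x,y)=\|x-y\|_1$ and $\overline x=(1,\dots,1)-x$. If $x\in\{0,1\}^m$, then $d(x,y)$ is an affine function of $y$ with coefficients $\pm1$, and $d(x,y)+d(x,\overline y)=m$. A map $f$ on the cube is \emph{odd} if $f(\overline x)=-f(x)$. Lipschitz constants on the cube refer to $d$.

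\section{Lower Bounds for Deterministic Algorithms}
\label{sec:lower}

In this section, we prove the following theorem.

\begin{theorem}
\label{thm:lower}
Fix the group sizes, a positive integer $c$ with $n\le2c+3$, and $\varepsilon\in(0,1)$. For large $m$, every deterministic algorithm makes more than $m^{n-2-\varepsilon}$ queries for the balanced problem if $n\ge3$, and more than $m^{n-3-\varepsilon}$ queries for the unrestricted problem if $n\ge4$. This holds even for submodular valuations with all marginal values in $[1/2,3/2]$.
\end{theorem}

The theorem rests on a statement about odd maps. By the Borsuk--Ulam theorem, a slowly varying odd map from a large cube to $\R^k$ is close to zero at some vertex. We show that such a vertex is hard to find. A \emph{prober} is a deterministic procedure that adaptively chooses points $x_1,x_2,\ldots\in\{0,1\}^m$ and is told the value of the map at each of them. We may assume that its next choice is defined for every sequence of answers.

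\begin{proposition}
\label{prop:map}
Fix $k\ge2$ and $\varepsilon\in(0,1)$. For large $m$ and every prober that chooses at most $m^{k-1-\varepsilon}$ points, there is a smooth odd map $\varphi:[0,1]^m\to\R^k$ such that
\begin{itemize}
\item $\|\varphi\|_1\le1$ everywhere, with equality at every point that the prober chooses when run on $\varphi$;
\item all first partial derivatives of $\varphi$ are $O(\ln^{-2}m)$, and all second partial derivatives are $O(\ln^{-4}m)$.
\end{itemize}
\end{proposition}

We first derive the theorem from the proposition. The proposition is then proved in two stages. In the first, we label the chosen points with signed unit vectors so that nearby points never have opposite labels, and we allow each label to be revised a limited number of times. In the second, we turn the successive labels of a point into concentric layers around it, so that no answer ever has to be revised.

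Throughout the section, let $r=\ln^3m$, and fix a smooth function $\theta:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

\subsection{From Odd Maps to Valuations}

In the balanced problem, let all agents form one \emph{team}. In the unrestricted problem, let each group be a team. Choose a leader in every team, so that exactly $k$ agents are not leaders. Given a map $\varphi$ into $\R^k$, assign its $k$ coordinates to these agents, and write $\psi_a$ for the coordinate of agent $a$. For a leader $a$, define $\psi_a$ so that the functions of her team sum to zero. Let $\tau_a=1$ for $a\in A_1$ and $\tau_a=-1$ for $a\in A_2$. Finally, put $M=5cn$ and $\Delta(y)=\sum_gy_g-m/2$.

\begin{lemma}
\label{lem:reduction}
Let $\omega:\R\to\R$ equal $1$ on $[-c,c]$. Suppose that all marginal values are at most $2$ and that
\begin{equation}
\label{eq:difference}
u_a(S)-u_a(\overline S)=2\Delta(S)+2\tau_aM\,\omega(\Delta(S))\,\psi_a(S)
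\end{equation}
for all $a$ and $S$. Then every solution $S$ satisfies $\|\varphi(S)\|_1<1$.
\end{lemma}

\begin{proof}
At a solution, every agent's envy is at most $2c$. Writing $\Delta=\Delta(S)$, this says that
\[
\tau_a\Delta+M\omega(\Delta)\psi_a(S)\ge-c\qquad\text{for all }a.
\]
We have $|\Delta|\le c$. This is immediate in the balanced problem, and in the unrestricted problem it follows by averaging the inequality over each group. Hence $\omega(\Delta)=1$, and $\psi_a(S)\ge-2c/M$ for all $a$. Since the numbers $\psi_a(S)$ sum to zero, $\|\varphi(S)\|_1\le\sum_a|\psi_a(S)|\le4cn/M<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let
\[
\omega(t)=\theta\left(2-\frac{2|t|}{r}\right),\qquad \Gamma(t)=\int_{-m/2}^{t}\left(1-\frac14\tanh\frac sr\right)ds.
\]
Given a map $\varphi$ as in Proposition~\ref{prop:map}, define on $[0,1]^m$
\[
u_a(y)=\Gamma(\Delta(y))+\tau_aM\,\omega(\Delta(y))\,\psi_a(y).
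\]
We have $\Gamma'\in[3/4,5/4]$ and $\Gamma''\le0$ everywhere, and $\Gamma''\le-1/(10r)$ on $[-r,r]$. The second summand of $u_a$ vanishes when $|\Delta(y)|\ge r$. Its first partial derivatives are $o(1)$, and its second partial derivatives are $O(\ln^{-4}m)=o(1/r)$. For large $m$, therefore, $u_a(\emptyset)=0$, the first partial derivatives of $u_a$ lie in $[1/2,3/2]$, and the second are non-positive. Integrating along edges and over two-dimensional faces of the cube shows that $u_a$ is a submodular valuation with the required marginal values. Moreover, \eqref{eq:difference} holds, since $\Gamma(t)-\Gamma(-t)=2t$, $\omega$ is even, and $\psi_a$ is odd.

The value $u_a(S)$ can be computed from $\varphi(S)$. An algorithm with at most $m^{k-1-\varepsilon}$ queries thus defines a prober, which chooses every queried bundle and then the output allocation. Apply Proposition~\ref{prop:map} to this prober, with $\varepsilon/2$ in place of $\varepsilon$. On the resulting instance, the output $S$ has $\|\varphi(S)\|_1=1$, so by Lemma~\ref{lem:reduction} it is not a solution.
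\end{proof}

\subsection{Labels That Rarely Change}

We need random odd functions that vary slowly but are spread out at each of polynomially many given points.

\begin{lemma}
\label{lem:shift}
For every non-empty $U\subseteq\{0,1\}^m$ with $|U|\le m^k$, there is a random odd $(2/m)$-Lipschitz function $h:\{0,1\}^m\to[-1,1]$ such that $\Pr[h(x)\in I]=O(|I|\ln m)$ for every $x\in U$ and every interval $I$ of length at least $1/m$.
\end{lemma}

\begin{proof}
Add to $U$ the complements of its points. For $v\in U$, let $E_v$ be independent exponential variables with rate $\beta=2(k+2)(\ln m)/m$. Define
\[
H(x)=\max_{v\in U}\bigl(E_v-d(x,v)\bigr),\qquad h(x)=\frac{H(x)-H(\overline x)}{m}.
\]
Since $H$ is $1$-Lipschitz, $h$ is odd, $(2/m)$-Lipschitz, and bounded by $1$ in absolute value.

Fix $x\in U$. Let $Y$ be the maximum defining $H(x)$ restricted to the points $v$ with $d(x,v)<m/2$, and define $Y'$ likewise for $\overline x$. These variables are non-negative, and they are independent because they involve disjoint sets of points. We have $h(x)=(Y-Y')/m$ unless some $E_v\ge m/2$, which has probability at most $2m^{-2}$. At $y>0$, the density of each term $E_v-d(x,v)$ is $\beta$ times the probability that the term exceeds $y$. Hence the density of $Y$ at $y$ is $\beta$ times the probability that exactly one of its terms exceeds $y$, and so is at most $\beta$. It follows that $\Pr[h(x)\in I]\le\beta m|I|+2m^{-2}$.
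\end{proof}

Points $x_1,x_2,\dots$ now arrive one at a time. A \emph{tag} for the index $s$ is a pair $(s,\ell)$, whose \emph{label} $\ell$ is one of the vectors $\pm e_1,\dots,\pm e_k\in\R^k$. The tag \emph{agrees} with a map $f$ if $\langle\ell,f(x_s)\rangle\ge1$.

\begin{lemma}
\label{lem:tags}
Fix integers $k\ge2$ and $L\ge1$, and let $\Lambda=m^{1/(L+k)}$. For large $m$, there are numbers $q=\Lambda^{(k-1)L-o(1)}\le m^{k-1}$ and $N=O(\Lambda^{k-1})$, and a randomized procedure with the following properties. In step $t\in[q]$, it receives a point $x_t\in\{0,1\}^m$, which may depend on all earlier steps. It then issues finitely many tags for indices in $[t]$, at least one of them for $t$. Moreover:
\begin{itemize}
\item[(a)] Whenever a tag is issued, there is an odd map $f:\{0,1\}^m\to\R^k$ with $4\Lambda^{-k}$-Lipschitz coordinates that agrees with the new tag and with the latest earlier tag of every index that has one.
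\item[(b)] With probability $1-o(1)$, no index receives more than $N$ tags.
\end{itemize}
\end{lemma}

The map $f$ is a sum of random functions at $L$ scales, and smaller scales are redrawn more often. We keep two coordinates of $f$ away from zero at every old point, so that one can supply the label while the other is redrawn. A label needs attention only when all $k$ coordinates are small at the scale being redrawn, which is rare.

\begin{proof}
\emph{The functions.} We maintain odd $(2/m)$-Lipschitz functions $h_{i,j}:\{0,1\}^m\to[-1,1]$ for $i\in[L]$ and $j\in[k]$, initially zero. In terms of their current values, let
\[
P_{i,j}=\sum_{l=i}^L\Lambda^lh_{l,j},\qquad Z_{i,j}=\{x:|P_{i,j}(x)|\le3\Lambda^{i-1}\},\qquad f=(P_{1,1},\dots,P_{1,k}).
\]
Also put $Z_{L+1,j}=\{0,1\}^m$, and $C_i=\bigcap_jZ_{i,j}$ for $i\in[L+1]$. The coordinates of $f$ have Lipschitz constant at most $4\Lambda^L/m=4\Lambda^{-k}$. Since $3\Lambda^{i-1}+\Lambda^i\le3\Lambda^i$, we always have $Z_{i,j}\subseteq Z_{i+1,j}$. Since $|f_j-P_{i,j}|\le2\Lambda^{i-1}$, if $x_s\notin Z_{i,j}$ then the tag
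\[
\bigl(s,\ \sgn(P_{i,j}(x_s))\,e_j\bigr)
\]
agrees with $f$. We call it the \emph{$(i,j)$-tag} of $s$.

Let $K=2L(L+1)^{k-1}$. Choose $\rho=\Theta(\ln m/\Lambda)$ so that the probability in Lemma~\ref{lem:shift} is at most $\rho/(2K)$ for intervals of length $6/\Lambda$. Put
\[
b=\lfloor\rho^{-(k-1)}/2\rfloor,\qquad q=b^L.
\]
For large $m$ we have $2\le b\le\Lambda^{k-1}$, and $q$ is as stated.

\medskip\noindent
\emph{The schedule.} The \emph{depth} of step $t$ is the largest $i\le L$ such that $b^{i-1}$ divides $t-1$. For $l\in[L]$, let $t_l$ be the last step up to $t$ whose depth is at least $l$, and define the \emph{batch}
\[
V_l(t)=\{x_s: s\ge1,\ t_l-b^l<s\le t_l\}.
\]
Put $V_l(0)=\emptyset$. As $t_1=t$, $t_{l+1}>t_l-b^l$, and $t_L\le b^L$, the batches $V_1(t),\dots,V_L(t)$ cover $x_1,\dots,x_t$.

In a step $t$ of depth $\delta$, we \emph{refresh} the coordinates $j=1,\dots,k$ in turn. To refresh $j$, we redraw $h_{\delta,j},h_{\delta-1,j},\dots,h_{1,j}$ in this order. Each $h_{i,j}$ is drawn from Lemma~\ref{lem:shift} with $U=\{x_1,\dots,x_t\}$, conditioned on the event that
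\begin{equation}
\label{eq:thin}
|Q\cap Z_{i,j}|\le\rho\,|Q\cap Z_{i+1,j}|\qquad\text{for all sets }Q=V\cap\bigcap_{j'\ne j}Z_{i_{j'},j'}.
\end{equation}
Here $V$ ranges over the $2L$ batches $V_l(t-1)$ and $V_l(t)$, and each $i_{j'}$ ranges over $[L+1]$. There are at most $K$ sets $Q$. By Markov's inequality, each violates \eqref{eq:thin} with probability at most $1/(2K)$. So the event has probability at least $1/2$. In particular, given everything that precedes the draw, each point of $U$ lies in the new $Z_{i,j}$ with probability at most $\rho$.

\medskip\noindent
\emph{Claim.} Before and after each refresh in step $t$, every $x_s$ with $s<t$ lies outside at least two of the sets $Z_{1,1},\dots,Z_{1,k}$. After the last refresh, so does $x_t$.

\smallskip
Take a batch $V$ containing the point, of the form $V_l(t-1)$ in the first case and $V_l(t)$ in the second. This batch was formed in a step of depth at least $l$ whose refreshes are complete. So every current function $h_{i,j}$ with $i\le l$ was drawn subject to \eqref{eq:thin} for $V$.

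Consider a set $V\cap\bigcap_jZ_{i_j,j}$ in which each $i_j$ belongs to $[l]\cup\{L+1\}$. Among the coordinates with $i_j\le l$, take the one for which $h_{i_j,j}$ was drawn most recently. None of the sets $Z_{i_{j'},j'}$ has changed since that draw, and neither has $Z_{i_j+1,j}$. By \eqref{eq:thin}, the size of our set is at most $\rho$ times its size after $i_j$ is increased by one. If $i_j$ reaches $l+1$, we raise it to $L+1$, which can only enlarge the set. Repeating this, we obtain for every $J\subseteq[k]$ with $|J|=k-1$ that
\[
\Bigl|V\cap\bigcap_{j\in J}Z_{1,j}\Bigr|\le\rho^{(k-1)l}|V|\le(\rho^{k-1}b)^l<1.
\]
This proves the claim.

\medskip\noindent
\emph{The tags.} In a step $t$ of depth $\delta$, the functions $P_{i,j}$ with $i>\delta$ do not change. Call an index $s<t$ \emph{exposed} in this step if $x_s\in C_{\delta+1}$. We issue tags as follows.
\begin{itemize}
\item Just before coordinate $j$ is refreshed, each exposed index $s$ receives its $(1,j')$-tag for some $j'\ne j$ with $x_s\notin Z_{1,j'}$.
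\item After the last refresh, each index $s$ that is exposed or equal to $t$ receives its $(i,j)$-tag, for a pair with $x_s\notin Z_{i,j}$ and $i$ as large as possible.
\end{itemize}
The claim shows that these tags exist. By induction, at the end of every step the latest tag of each index $s$ is its $(i,j)$-tag for a pair with $x_s\notin Z_{i,j}$ and $i$ as large as possible. Indeed, if $s$ is not exposed then this $i$ exceeds $\delta$, so the property is preserved, and the tag agrees with $f$ throughout the step. An exposed index holds, during each refresh, a tag in a coordinate that does not change. Thus all latest tags agree with $f$ at all times, and (a) follows.

\medskip\noindent
\emph{Counting tags.} For $i\in[L+1]$, split the $q$ steps into consecutive blocks of length $b^{i-1}$, called \emph{$i$-epochs}. Each $(i+1)$-epoch consists of $b$ $i$-epochs, its \emph{children}. The set $C_i$ does not change after the first step of an $i$-epoch until the epoch ends. Fix $s$, and call the epoch \emph{active} if $x_s$ belongs to this set. The parent of an active epoch is active.

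An $i$-epoch with $i\le L$ that begins at step $s$ or later is active with probability at most $\rho^k$, given all earlier steps, because its first step redraws $h_{i,1},\dots,h_{i,k}$. Let $D=2k(L+k)$. The probability that a given epoch has at least $D$ active children beginning at step $s$ or later is at most
\[
(b\rho^k)^D\le\rho^D=m^{-2k+o(1)}.
\]
There are at most $Lq^2\le Lm^{2k-2}$ choices of $s$ and the parent epoch. So with probability $1-o(1)$ this never happens, which we now assume.

Let $\nu_i$ be the number of active $i$-epochs that end at step $s$ or later. At most one of them begins before step $s$. Hence $\nu_i\le1+D\nu_{i+1}$ and $\nu_{L+1}=1$, which gives $\nu_i=O(1)$. If $s$ is exposed in a step of depth $\delta$, then the $(\delta+1)$-epoch containing this step is active, and this epoch contains at most $b$ steps of depth $\delta$. So $s$ is exposed $O(b)$ times. It receives $k+1$ tags each time and one tag on arrival, which proves (b).
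\end{proof}

\subsection{From Labels to an Odd Map}

We give the $j$th tag of an index a ball of radius about $jr$ around its point. Where balls overlap, earlier tags take priority.

\begin{proof}[Proof of Proposition~\ref{prop:map}]
Choose $L$ so that $(k-1)L/(L+k)>k-1-\varepsilon$, and apply Lemma~\ref{lem:tags}. For large $m$ we have $q\ge m^{k-1-\varepsilon}$, so we may assume that the prober chooses exactly $q$ points. Note that $Nr=o(\Lambda^k)$. In particular, $Nr<m/2$ and $qN\le m^k$. Let $p=\lceil2k\ln m\rceil$.

Pass the prober's points to the procedure, and number the tags $1,2,\dots$ in order of issue. If tag $i$ is the $j$th tag for the index $s$ and has label $\ell_i$, put
\[
\chi_i(y)=\theta\left(j-\frac{d(x_s,y)}{r}\right)^p,\qquad \pi_i(y)=\chi_i(y)+\chi_i(\overline y).
\]
Thus $\chi_i(y)=1$ if $d(x_s,y)\le(j-1)r$, and $\chi_i(y)=0$ if $d(x_s,y)\ge jr$. For $j\le N$, the two summands of $\pi_i$ have disjoint closed supports, so $\pi_i\in[0,1]$. Define
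\begin{equation}
\label{eq:phi}
\varphi(y)=\sum_i\ell_i\bigl(\chi_i(y)-\chi_i(\overline y)\bigr)\prod_{l<i}\bigl(1-\pi_l(y)\bigr).
\end{equation}
The first tag $i$ for the index $t$ has $\pi_i(x_t)=1$, so later tags do not affect $\varphi(x_t)$. We can therefore tell the prober the value $\varphi(x_t)$ at the end of step $t$. If some index receives more than $N$ tags, we answer arbitrarily from then on. By Lemma~\ref{lem:tags}(b), there is an outcome of the random choices in which this does not occur. Fix such an outcome. Then $\varphi$ is smooth and odd, satisfies $\|\varphi\|_1\le1$, and is consistent with all answers.

\medskip\noindent
\emph{The chosen points.} Let $y=x_t$, and let $i^*$ be the first tag with $\pi_{i^*}(y)=1$. Then $\varphi(y)$ is a convex combination of the vectors $\ell_i$ with $i\le i^*$ and $\chi_i(y)>0$, and the vectors $-\ell_i$ with $i\le i^*$ and $\chi_i(\overline y)>0$. Let $f$ be the map given by Lemma~\ref{lem:tags}(a) when tag $i^*$ is issued.

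Consider a tag $i\le i^*$ with $\chi_i(y)>0$, say the $j$th tag for $s$. Then $d(x_s,y)<jr$, so the next tag $i'$ for $s$, if there is one, has $\chi_{i'}(y)=1$ and hence $i'\ge i^*$. It follows that tag $i$ agrees with $f$, and
\[
\langle\ell_i,f(y)\rangle\ge1-4\Lambda^{-k}Nr>0.
\]
Similarly, $\chi_i(\overline y)>0$ implies $\langle-\ell_i,f(y)\rangle=\langle\ell_i,f(\overline y)\rangle>0$. So the combination contains no pair of opposite vectors, and $\|\varphi(y)\|_1=1$.

\medskip\noindent
\emph{The derivatives.} Put $\widehat\pi_i=\pi_i+m^{-k}$. By considering whether $\pi_i\ge m^{-k}$ and using $m^{2k/p}\le3$, we see that $\pi_i^{1-2/p}\le3\widehat\pi_i$. Hence the first partial derivatives of $\pi_i$ are $O(\widehat\pi_i\,p/r)$, and the second are $O(\widehat\pi_i\,p^2/r^2)$.

Near any point of the cube, \eqref{eq:phi} takes the form $\varphi=\sum_i\pm\ell_i\pi_i\prod_{l<i}(1-\pi_l)$ with fixed signs. This expression is affine in each $\pi_i$, and for $i<i'$ it satisfies
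\[
\left\|\frac{\partial\varphi}{\partial\pi_i}\right\|_1\le2\prod_{l<i}(1-\pi_l),\qquad
\left\|\frac{\partial^2\varphi}{\partial\pi_i\,\partial\pi_{i'}}\right\|_1\le2\prod_{l<i}(1-\pi_l)\prod_{i<l<i'}(1-\pi_l).
\]
There are at most $m^k$ tags, so telescoping gives
\[
\sum_{i'>i}\widehat\pi_{i'}\prod_{i<l<i'}(1-\pi_l)\le2\qquad\text{for every }i\ge0.
\]
By the chain rule, the first partial derivatives of $\varphi$ are $O(p/r)=O(\ln^{-2}m)$, and the second are $O(p^2/r^2)=O(\ln^{-4}m)$.
\end{proof}

\section{Upper Bounds for Deterministic Algorithms}
\label{sec:upper}

We now show that the exponents in Theorem~\ref{thm:lower} are the correct ones.

\begin{theorem}
\label{thm:upper}
Fix the group sizes and a positive integer $c$ with $n\le2c+3$, and let the valuations be monotonic. The balanced problem can be solved deterministically with $O(m^{n-2})$ queries if $n\ge3$, and with $O(\log m)$ queries if $n=2$. The unrestricted problem can be solved deterministically with $O(m^{n-3}\log m)$ queries if $n\ge4$, and with $O(\log^2m)$ queries if $n=3$.
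\end{theorem}

We construct an odd map on a $k$-dimensional sphere times a short interval, show that its zeros can be rounded to solutions, and locate a zero by bisection. Testing all possible witnesses at even one allocation would cost at least about $m$ queries, so the map uses only witnesses that lie close to a cut.

In the balanced problem, we assume that $m$ is even. Otherwise, we append a good whose marginal value is always zero, and delete it from the final allocation. This preserves balance and EF$c$.

\subsection{A Continuous Relaxation}

Let good $g$ occupy the interval $[g-1,g]$, and let $\Sigma=\{z\in\R^{k+1}:\|z\|_1=m\}$. For $z\in\Sigma$, divide $[0,m]$ into consecutive intervals of lengths $|z_1|,\dots,|z_{k+1}|$. Let $s_z$ be the continuous function with $s_z(0)=0$ and slope $\sgn z_j$ on the $j$th interval. Then $s_{-z}=-s_z$, and $s_z$ takes each value at most $k+1$ times. The contribution of the $j$th interval to $s_z(y)$ is $z_j$ truncated to absolute value at most $(y-\sum_{i<j}|z_i|)_+$. Hence $\|s_z-s_{z'}\|_\infty=O(\|z-z'\|_1)$.

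The \emph{score} of good $g$ is $v_g(z)=s_z(g-1/2)$. Any interval of length $O(1)$ contains the scores of only $O(1)$ goods. For $\lambda\in\R$, let $X(z,\lambda)=\{g:v_g(z)<\lambda\}$. The following quantities are continuous functions of $(z,\lambda)$:
\begin{align*}
p_g&=\text{the length of }\{y\in[g-1,g]:s_z(y)<\lambda\},\\
w_g&=\min\bigl\{1,(2-2|v_g(z)-\lambda|)_+\bigr\},\\
\mu(S)&=\Bigl(1-\Bigl||S|-\sum_gp_g\Bigr|\Bigr)_+\ \prod_{g\in S}p_g\prod_{g\notin S}(1-p_g).
\end{align*}
Call $g$ \emph{fractional} if $0<p_g<1$. In that case $s_z$ equals $\lambda$ somewhere in $(g-1,g)$. So there are at most $k+1$ fractional goods, and each has $w_g=1$. Let $\mathcal S=\{S:\mu(S)>0\}$, which is non-empty, and $W=\{g:w_g>0\}$. Every $S\in\mathcal S$ satisfies
\begin{equation}
\label{eq:sandwich}
X(z,\lambda-1)\subseteq S\setminus W\subseteq S\cup W\subseteq X(z,\lambda+1).
\end{equation}

Order the agents so that $A_1$ comes first. With $B$ ranging over the witnesses for $a$ at $S$, define
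\[
r_a(S)=\prod_B\Bigl(1-\prod_{g\in B}w_g\Bigr),\qquad \kappa_a(S)=r_a(S)\prod_{a'<a}\bigl(1-r_{a'}(S)\bigr).
\]
Empty products equal $1$. Only witnesses contained in $W$ affect $r_a(S)$, and $r_a(S)<1$ exactly when there is such a witness. Since $\sum_a\kappa_a(S)=1-\prod_a(1-r_a(S))$, this sum equals $1$ unless every agent has a witness contained in $W$. Finally, let
\[
f_a(z,\lambda)=\sum_S\mu(S)\bigl(\kappa_a(S)-\kappa_a(\overline S)\bigr),
\qquad
F=\begin{cases}m/2-\sum_gp_g&\text{in the balanced problem},\\ \sum_{a\in A_1}f_a&\text{in the unrestricted problem}.\end{cases}
\]
Replacing $(z,\lambda)$ by $(-z,-\lambda)$ replaces $p_g$ by $1-p_g$ and $\mu(S)$ by $\mu(\overline S)$, and preserves $w_g$. Hence $f_a$ and $F$ are continuous and odd, in the usual sense of changing sign with their arguments.

For the unrestricted problem, let $\mathcal D$ be the family of sets $S$ such that $u_a(S)<u_a(\overline S)$ for some $a\in A_1$. It is closed under taking subsets and does not contain $G$. If $\emptyset\notin\mathcal D$, then giving everything to $A_2$ is a solution, so we assume that $\emptyset\in\mathcal D$. Then
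\[
\alpha(z)=\sup\{\lambda:X(z,\lambda)\in\mathcal D\}
\]
is finite, and we put $\lambda_0(z)=(\alpha(z)-\alpha(-z))/2$. For the balanced problem, let $\lambda_0(z)$ be the unique $\lambda$ with $F(z,\lambda)=0$. In both cases $\lambda_0$ is odd. Both $\alpha$ and $\lambda_0$ are $O(1)$-Lipschitz, because their values at $z$ and $z'$ differ by at most $\|s_z-s_{z'}\|_\infty$.

\begin{lemma}
\label{lem:band}
For every $z\in\Sigma$, we have $F(z,\lambda_0(z)-2)\ge0$.
\end{lemma}

\begin{proof}
This is clear in the balanced problem, so consider the unrestricted one. The sum $\sum_{a\in A_1}\kappa_a=1-\prod_{a\in A_1}(1-r_a)$ always lies in $[0,1]$.

If $\lambda\le\alpha(z)-2$, then $X(z,\lambda+1)\in\mathcal D$. By \eqref{eq:sandwich} and monotonicity, some agent in $A_1$ has no witness contained in $W$ at any $S\in\mathcal S$. So the sum equals $1$ on $\mathcal S$, and $F(z,\lambda)\ge0$.

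If $\lambda\ge\alpha(z)+2$, then $X(z,\lambda-1)\notin\mathcal D$. The empty set is then a witness for all agents in $A_1$ at every $S\in\mathcal S$. So the sum equals $0$ on $\mathcal S$, and $F(z,\lambda)\le0$. By oddness, $F(z,\lambda)\ge0$ whenever $\lambda\le-\alpha(-z)-2$.

The lemma follows because $\lambda_0(z)\le\max\{\alpha(z),-\alpha(-z)\}$.
\end{proof}

Choose teams and leaders as in Section~\ref{sec:lower}. Define the continuous odd map $\Phi:\Sigma\times[-2,2]\to\R^{k+1}$ whose coordinates at $(z,t)$ are $F$, followed by the $k$ functions $f_a$ of the agents who are not leaders, all evaluated at $(z,\lambda_0(z)+t)$.

\subsection{Finding and Rounding a Zero}

The next lemma is the only place where the condition $n\le2c+3$ is used.

\begin{lemma}
\label{lem:round}
At a zero of $\Phi$, there is an allocation $S$ with $S\in\mathcal S$ or $\overline S\in\mathcal S$ at which every agent has a witness contained in $W$. This allocation is a solution.
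\end{lemma}

\begin{proof}
In the balanced problem, $F=0$ means that all sets in $\mathcal S$ have size $m/2$. So the second statement follows from the first.

Suppose that the first statement fails. Then $\sum_a\kappa_a(S)=\sum_a\kappa_a(\overline S)=1$ for all $S\in\mathcal S$, and so $\sum_af_a=0$. Together with $\Phi=0$, this gives $f_a=0$ for every agent. Let
\[
\mathcal R_a=\{S\in\mathcal S:\kappa_a(S)>0\},\qquad \mathcal T_a=\{T\in\mathcal S:\kappa_a(\overline T)>0\}.
\]
The families $\mathcal R_a$ cover $\mathcal S$, and so do the families $\mathcal T_a$. As $f_a=0$, the two families of an agent are either both empty or both non-empty.

Let $S\in\mathcal R_a$ and $T\in\mathcal T_a$. We claim that $\max\{|S\setminus T|,|T\setminus S|\}>c$. Otherwise both differences consist of at most $c$ goods, all with $w_g=1$. Since $r_a(S)$ and $r_a(\overline T)$ are positive, neither difference is a witness for $a$ at $S$ or at $\overline T$. If $a\in A_1$, removing $T\setminus S$ gives
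\begin{equation}
\label{eq:cycle}
u_a(S)<u_a(\overline S\cap\overline T)\le u_a(\overline T)<u_a(S\cap T)\le u_a(S),
\end{equation}
a contradiction. If $a\in A_2$, removing $S\setminus T$ gives the same chain with $S$ and $T$ exchanged.

The sets in $\mathcal S$ differ only in fractional goods. If $\sum_gp_g$ is an integer, their restrictions to the fractional goods are all the subsets of one fixed size. Otherwise, we are in the unrestricted problem, there are at most $n-1$ fractional goods, and the restrictions are all the subsets of two consecutive sizes. In that case, add one new element to each of the smaller subsets. Either way, $\mathcal S$ becomes the family of all $j$-subsets of a set of size $\nu\le n\le2c+3$, for some $j$, and $|S\setminus T|>c$ for all $S\in\mathcal R_a$ and $T\in\mathcal T_a$.

Some agent has non-empty families, so $\min\{j,\nu-j\}\ge c+1$. After taking complements if necessary, $j=c+1$, $\nu\in\{2c+2,2c+3\}$, and every set in $\mathcal R_a$ is disjoint from every set in $\mathcal T_a$.

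\begin{itemize}
\item Case 1: $\nu=2c+2$. Each set is disjoint from exactly one other, so $|\mathcal R_a|\le1$. However, $|\mathcal S|\ge\binom{2c+2}{2}>2c+3\ge n$, a contradiction.

\item Case 2: $\nu=2c+3$. Each set is disjoint from $c+2$ others, and at most one set is disjoint from two given distinct sets. So if the families of $a$ are non-empty, one has size $1$ and the other has size at most $c+2$. Therefore
\[
(2c+3)(2c+2)=2\binom{2c+3}{2}\le2|\mathcal S|\le\sum_a\bigl(|\mathcal R_a|+|\mathcal T_a|\bigr)\le(2c+3)(c+3).
\]
This forces $c=1$ and equality throughout. Then $n=5$, each $|\mathcal R_a|$ is $1$ or $3$, and $\sum_a|\mathcal R_a|=|\mathcal S|=10$. A sum of five odd numbers cannot be $10$. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $i\in[m]^k$, the \emph{cell} with index $i$ is the set of $z\in\Sigma$ with $|z_j|\in[i_j-1,i_j]$ for all $j\in[k]$. Cells are closed and symmetric under $z\mapsto-z$, and each is a union of $O(1)$ pieces of diameter $O(1)$. To \emph{inspect} a cell $Q$ is to learn $\Phi$ on all of $Q\times[-2,2]$.

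We first bound the cost of an inspection. Fix a piece and a point $z^*$ in it. For any $\lambda^*$, the sets $X(z,\lambda)$ with $z$ in the piece and $|\lambda-\lambda^*|=O(1)$ coincide outside a known set of $O(1)$ goods. In the unrestricted problem, binary search finds $\alpha(z^*)$ with $O(\log m)$ queries. As $\alpha$ is Lipschitz, testing the $O(1)$ sets obtained for $\lambda^*=\alpha(z^*)$ then determines $\alpha$ on the piece. Doing this for all pieces determines $\lambda_0$ on the cell. In the balanced problem, $\lambda_0$ is known without queries. Now take $\lambda^*=\lambda_0(z^*)$. By \eqref{eq:sandwich}, the values of $\Phi$ over the piece depend only on the values of $O(1)$ known bundles. An inspection thus costs $O(1)$ queries in the balanced problem and $O(\log m)$ in the unrestricted one. If it reveals a zero, the same queries identify a solution by Lemma~\ref{lem:round}.

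For a symmetric set $Q\subseteq\Sigma$, call a map $Q\times[-2,2]\to\R^{k+1}$ \emph{admissible} if it is continuous, odd, and nowhere zero, and its first coordinate is non-negative on $Q\times\{-2\}$. There is no admissible map over $\Sigma$. Indeed, we could extend one to $\Sigma\times[-3,3]$ by interpolating linearly to $e_1$ at $-3$ and to $-e_1$ at $3$, which creates no zeros. Collapsing each end to a point would give an odd map from the sphere $S^{k+1}$ to $\R^{k+1}\setminus\{0\}$, contrary to the Borsuk--Ulam theorem.

The algorithm maintains a box of indices with the following invariant: over the union of its cells, no admissible map agrees with $\Phi$ at all points that lie over inspected cells. Initially the box is $[m]^k$. In each round, the algorithm takes the next coordinate direction in cyclic order and inspects the middle layer of the box in that direction. It stops if it finds a zero. Otherwise, $\Phi$ is admissible over this layer by Lemma~\ref{lem:band}. The cells on one side of the layer are disjoint from those on the other. If both sides violated the invariant, we could glue their two maps with $\Phi$ over the layer, and the box would have violated the invariant as well. So one side satisfies it, and the algorithm continues with that side. This choice depends only on the answers received so far.

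An empty box cannot satisfy the invariant, so a zero is eventually found. After $kj$ rounds, all sides of the box have length at most $m/2^j$. The number of inspections is therefore $O(\log m)$ if $k=1$, and at most $\sum_{j\ge0}k(m/2^j)^{k-1}=O(m^{k-1})$ if $k\ge2$.
\end{proof}

We have not bounded the time needed to choose a side in this algorithm. If more queries are allowed, exhaustive search is enough. A \emph{switch} of an allocation is a pair of goods $g,g+1$ in different bundles.

\begin{corollary}
\label{cor:poly}
For two groups with $n\le2c+3$ agents in total and monotonic valuations, there is a balanced EF$c$ allocation with at most $n$ switches. For fixed $n$ and $c$, it can be found in polynomial time using value queries. In particular, this holds for EF1 with at most five agents.
\end{corollary}

\begin{proof}
In the balanced problem, let $S\in\mathcal S$. In the interior of each good $g$, choose a point at which $s_z<\lambda$ if $g\in S$, and $s_z>\lambda$ if $g\notin S$. Each switch gives a different solution of $s_z(y)=\lambda$, so $S$ and $\overline S$ have at most $k+1=n$ switches. Existence follows because $\Phi$ has a zero. There are $O(m^n)$ allocations with at most $n$ switches, and each can be tested for EF$c$ with $O(m^c)$ queries.
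\end{proof}

\citet{AJ26} formulate their problem for valuation circuits, and accept a violation of monotonicity as an answer. The same search covers this version. In the balanced problem we used monotonicity only in \eqref{eq:cycle}. So if the search fails, then $u_a(S\cap T)>u_a(S)$ for some agent $a$ and two sets $S,T$ with at most $n$ switches, and all such pairs can be checked in polynomial time.

\section{A Lower Bound for Randomized Algorithms}
\label{sec:random}

The instance in Section~\ref{sec:lower} is built in response to the queries, so it gives no bound for randomized algorithms. In this section, we use a different construction that is fixed in advance. Its valuations are monotonic but need not be submodular.

\begin{theorem}
\label{thm:random}
Fix the group sizes and a positive integer $c$ with $n\le2c+3$. Consider the balanced problem with $n\ge3$ or the unrestricted problem with $n\ge4$. For every randomized algorithm that makes at most $m^{1/4}/\ln^2m$ queries, there is an instance with monotonic valuations on which it succeeds with probability $o(1)$.
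\end{theorem}

All solutions will lie near a hidden hyperplane. An algorithm that could tell its two sides apart would find it by binary search. We conceal the side by rotating each answer through a random angle.

\begin{proof}
Let $q=\lfloor m^{1/4}/\ln^2m\rfloor+1$, $b=\lceil q\ln^4m\rceil$, $w=16M$, and $\eta=1/(w\ln m)$, where $M=5cn$ as before. Make the following independent random choices.
\begin{itemize}
\item Choose $\sigma\in\{\pm1\}^m$ uniformly, and let $H_\sigma(x)=\sum_g\sigma_g(2x_g-1)$.
\item Choose sets $T_1,\dots,T_b\subseteq G$, each containing each good independently with probability $1/b$. The \emph{pattern} of $x$ on $T_j$ is the unordered pair formed by the restrictions of $x$ and $\overline x$ to $T_j$.
\item For each $j$ and each pattern on $T_j$, choose a number with density $\zeta(y)=\eta^{-1}\cos^2(\pi y/(2\eta))$ on $[-\eta,\eta]$. Let $\Psi(x)$ be the sum of the $b$ numbers belonging to the patterns of $x$.
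\end{itemize}
Let $\varphi(x)$ be the vector $(\cos\Psi(x),\sin\Psi(x),0,\dots,0)\in\R^k$ multiplied by $H_\sigma(x)/w$ truncated to $[-1,1]$. This map is odd. With probability $1-o(1)$, every good lies in at most $\ln m$ of the sets $T_j$, since it lies in at least $l$ of them with probability at most $1/l!$. In that case, each coordinate of $\varphi$ has Lipschitz constant at most $2/w+2\eta\ln m=1/(4M)$. The valuations
\[
u_a(S)=|S|+\tau_aM\bigl(\psi_a(S)-\psi_a(\emptyset)\bigr)
\]
then have marginal values in $[1/2,3/2]$, and they satisfy \eqref{eq:difference} with $\omega\equiv1$. By Lemma~\ref{lem:reduction}, every solution has $|H_\sigma|<w$. By averaging, it suffices to show that a deterministic prober choosing $q$ points finds a point with $|H_\sigma|<w$ with probability $o(1)$.

We generate the numbers as they are needed, from an array $\xi=(\xi_{t,j})_{t\le q,\,j\le b}$ of independent samples from $\zeta$. If the pattern of $x_t$ on $T_j$ is new, it receives the number $\xi_{t,j}$. Write $\mathrm{run}(\sigma,\xi)$ for the resulting sequence of points, suppressing its dependence on the sets $T_j$. Call a sequence \emph{good for $\sigma$} if
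\begin{itemize}
\item $|H_\sigma(x_t)|\ge w$ for all $t$, and
\item whenever $s\ne t$ and $x_s$ coincides on some $T_j$ with a point $y\in\{x_t,\overline{x_t}\}$, the numbers $H_\sigma(x_s)$ and $H_\sigma(y)$ have the same sign.
\end{itemize}
Let $\sigma'$ be an independent copy of $\sigma$, and let $\gamma$ be the probability that $\mathrm{run}(\sigma,\xi)$ is not good for $\sigma'$.

We first show that $\gamma=o(1)$. Let $D=3qb\ln q$. Fix $j$ and all random choices except $T_j$. The run is determined by the partition of $[q]$ that records which points have equal patterns on $T_j$, so there are at most $q^q$ possible runs. Two fixed points at distance more than $D$ coincide on $T_j$ with probability at most $e^{-D/b}=q^{-3q}$. Hence, except with probability at most $bq^{q+2}q^{-3q}=o(1)$, every coincidence in the definition of goodness has $d(x_s,y)\le D$.

Fix a run with this property. Join $s$ and $t$ by an edge for each coincidence, and take a spanning forest. If $d(x,y)\le D$, then $H_{\sigma'}(x)$ and $H_{\sigma'}(y)$ are the sum and the difference of two independent sums of random signs, with at least $m-D$ and at most $D$ terms. Their signs can differ only if the first sum is no larger than the second in absolute value, which has probability $O(\sqrt{D/m})$. Also, $\Pr[|H_{\sigma'}(x)|<w]=O(1/\sqrt m)$. So, except with probability $O(q\sqrt{D/m})=o(1)$, the first condition of goodness holds for $\sigma'$, and the second holds on all forest edges. It then holds on every other edge too. Indeed, the forest path from $s$ to $t$ gives a point $y'\in\{x_t,\overline{x_t}\}$ with the same sign as $x_s$ and with $d(x_s,y')\le(q-1)D$. Since $qD<m$, this point is the point $y$ of the coincidence. Thus $\gamma=o(1)$.

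Next, we compare $\sigma$ with $\sigma'$. Let $x_1,\dots,x_q$ be $\mathrm{run}(\sigma,\xi)$. Obtain $\xi'$ from $\xi$ by adding $\pi/b$ to every entry of row $t$ whenever $H_\sigma(x_t)H_{\sigma'}(x_t)<0$. Suppose that $x_1,\dots,x_t$ is good for both $\sigma$ and $\sigma'$. If two of these points share a pattern, then their rows are both shifted or both unshifted. So the angle at each point increases by $\pi$ exactly when its sign is reversed, and is otherwise unchanged. The first $t$ answers, and hence the first $t+1$ points, are therefore the same in $\mathrm{run}(\sigma',\xi')$. Considering the shortest prefix that is not good for $\sigma$, we conclude that if $\mathrm{run}(\sigma,\xi)$ is good for $\sigma'$ but not for $\sigma$, then $\mathrm{run}(\sigma',\xi')$ is not good for $\sigma$.

Finally, fix $\sigma$, $\sigma'$, and the sets $T_j$. Whether row $t$ is shifted is determined by the earlier rows of $\xi$, and so, inductively, by the earlier rows of $\xi'$. The derivative of $\sqrt\zeta$ has squared $L^2$-norm $O(\eta^{-2})$, so
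\[
\int\sqrt{\zeta(y)\,\zeta(y-\pi/b)}\,dy\ge1-O\bigl((b\eta)^{-2}\bigr).
\]
Integrating out the rows from last to first, we see that the Hellinger affinity between the laws of $\xi$ and $\xi'$ is at least $1-O(qb/(b\eta)^2)=1-O(\ln^{-2}m)$. Their total variation distance is thus $o(1)$. By the symmetry between $\sigma$ and $\sigma'$, the probability that $\mathrm{run}(\sigma',\xi')$ is not good for $\sigma$ is at most $\gamma+o(1)$. Hence $\mathrm{run}(\sigma,\xi)$ is good for $\sigma$ except with probability $2\gamma+o(1)=o(1)$, as required.
\end{proof}

\section{Conclusion and Future Work}

We have determined the exponent of the deterministic query complexity of EF$c$ for two groups with monotonic valuations, when $n$ and $c$ are fixed and $3\le n\le2c+3$. It is $n-2$ with balance and $n-3$ without, and restricting to submodular valuations does not lower it. The five-agent guarantee for balanced EF1 can thus be implemented in polynomial time, but no deterministic implementation uses $O(m^{3-\varepsilon})$ queries.

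The main remaining question is the exponent for randomized algorithms. For five agents and balanced EF1, our results place it only between $1/4$ and $3$. One could also try to remove the factor $m^{o(1)}$ between our deterministic bounds. Finally, \citet{AJ26} proved that balanced EF2 allocations exist for up to nine agents, whereas our algorithms cover seven. It would be interesting to know whether the exponent remains $n-2$ throughout the range in which a balanced EF$c$ allocation is guaranteed to exist.

\begin{thebibliography}{99}

\bibitem[Akbari et~al.(2023)]{AELMSS23}
A.~Akbari, N.~Eslami, H.~Lievonen, D.~Melnyk, J.~S\"arkij\"arvi, and J.~Suomela.
Locality in online, dynamic, sequential, and distributed graph algorithms.
In \emph{ICALP}, 2023.

\bibitem[Alipour and Jafari(2026)]{AJ26}
S.~Alipour and A.~Jafari.
Balanced fair division and generalized Kneser graphs.
arXiv:2611.04486, 2026.

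\bibitem[Bentley and Saxe(1980)]{BS80}
J.~L. Bentley and J.~B. Saxe.
Decomposable searching problems I: Static-to-dynamic transformation.
\emph{Journal of Algorithms}, 1(4), 1980.

\bibitem[Bu et~al.(2023)]{BLLST23}
X.~Bu, Z.~Li, S.~Liu, J.~Song, and B.~Tao.
Fair division with allocator's preference.
In \emph{WINE}, 2023. The result for monotonic valuations is in the revised full version.

\bibitem[Chen and Deng(2008)]{CD08}
X.~Chen and X.~Deng.
Matching algorithmic bounds for finding a Brouwer fixed point.
\emph{Journal of the ACM}, 55(3), 2008.

\bibitem[Deligkas et~al.(2022)]{DFH22}
A.~Deligkas, A.~Filos-Ratsikas, and A.~Hollender.
Two's company, three's a crowd: Consensus-halving for a constant number of agents.
\emph{Artificial Intelligence}, 313, 2022.

\bibitem[Dupr\'e la Tour and Fujii(2025)]{DF25}
M.~Dupr\'e la Tour and K.~Fujii.
Discrepancy and fair division for non-additive valuations.
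arXiv:2509.16802, 2025.

\bibitem[G\"olz and Yaghoubizade(2026)]{GY26}
P.~G\"olz and H.~Yaghoubizade.
Fair division among couples and small groups.
In \emph{AAAI}, 2026.

\bibitem[Hirsch et~al.(1989)]{HPV89}
M.~D. Hirsch, C.~H. Papadimitriou, and S.~A. Vavasis.
Exponential lower bounds for finding Brouwer fixed points.
\emph{Journal of Complexity}, 5(4), 1989.

\bibitem[Hollender et~al.(2025)]{HMMS25}
A.~Hollender, P.~Manurangsi, R.~Meka, and W.~Suksompong.
Discrepancy beyond additive functions with applications to fair division.
arXiv:2509.09252, 2025.

\bibitem[Jafari and Alipour(2017)]{JA17}
A.~Jafari and S.~Alipour.
On the chromatic number of generalized Kneser graphs.
\emph{Contributions to Discrete Mathematics}, 12(2), 2017.

\bibitem[Kyropoulou et~al.(2020)]{KSV20}
M.~Kyropoulou, W.~Suksompong, and A.~A. Voudouris.
Almost envy-freeness in group resource allocation.
\emph{Theoretical Computer Science}, 841, 2020.

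\bibitem[Lin et~al.(2026)]{LLTZ26}
Z.~Lin, S.~Liu, B.~Tao, and S.~Zhou.
Logarithmic comparison-query complexity for EF1 allocations.
arXiv:2611.04753, 2026.

\bibitem[Lipton et~al.(2004)]{LMMS04}
R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi.
On approximately fair allocations of indivisible goods.
In \emph{EC}, 2004.

\bibitem[Miller et~al.(2013)]{MPX13}
G.~L. Miller, R.~Peng, and S.~C. Xu.
Parallel graph decompositions using random shifts.
In \emph{SPAA}, 2013.

\bibitem[Oh et~al.(2021)]{OPS21}
H.~Oh, A.~D. Procaccia, and W.~Suksompong.
Fairly allocating many goods with few queries.
\emph{SIAM Journal on Discrete Mathematics}, 35(2), 2021.

\bibitem[Plaut and Roughgarden(2020)]{PR20}
B.~Plaut and T.~Roughgarden.
Almost envy-freeness with general valuations.
\emph{SIAM Journal on Discrete Mathematics}, 34(2), 2020.

\bibitem[Simmons and Su(2003)]{SS03}
F.~W. Simmons and F.~E. Su.
Consensus-halving via theorems of Borsuk--Ulam and Tucker.
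\emph{Mathematical Social Sciences}, 45(1), 2003.

\end{thebibliography}

\end{document}
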